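\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of a Sufficient Condition for Cooperative Output Tracking of Stochastic Linear Heterogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of D.~Li and T.~Li on mean square bounded output tracking under additive and multiplicative communication noises. The theorem concerns an observable leader, stabilizable and detectable followers with solvable regulator equations, independent noises, and an undirected follower graph reachable from the leader. It guarantees tracking when the squared multiplicative noise intensity, times the sum of the real parts of the leader's unstable eigenvalues, is below one quarter of the least nonzero Laplacian eigenvalue. The original proof imports a solvability theorem for a generalized Riccati equation. We obtain the condition instead by taking the trace of a linear Lyapunov equation. The argument needs only a detectable leader, and it doubles the threshold on star graphs. It also covers the original Riccati gains, with an error bound linear in the additive noise power. An example shows that the quadratic bound in the arXiv version of the theorem needs this correction.
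\end{abstract}

\begin{IEEEkeywords}
Heterogeneous multi-agent system, multiplicative noise, Lyapunov equation, mean square bounded output tracking.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a heterogeneous multi-agent system (HMAS), the states of different agents need not have the same dimension, so the followers are asked to track only the output of the leader. Francis (\cite{Francis}) treated tracking for a single linear plant through the regulator equations. Su and Huang (\cite{SuHuang}) extended this method to networks by letting each follower estimate the leader's state with a distributed observer.

Multiplicative communication noises limit the gain of such an observer, because a larger gain also amplifies the noise. For a single plant, Willems and Willems (\cite{Willems}) gave conditions for mean square stabilizability under control-dependent noise. The sum of the unstable eigenvalues appears as the threshold for stabilization over noisy channels in Braslavsky \emph{et al.} (\cite{BMF}) and in Xiao and Xie (\cite{XiaoXie}). Networks of integrators with multiplicative noises were analyzed in \cite{NiLi,LiWuZhang}. Zong \emph{et al.} (\cite{Zong}) treated identical linear agents by means of a generalized algebraic Riccati equation.

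Li and Li (\cite[Theorem~1]{LiLi}) proved a tracking theorem for HMASs with both kinds of noise. Its part (I) gives a sufficient condition for mean square bounded output tracking, and its part (II) specifies gains and an error bound. The leader's unstable eigenvalues enter their proof only through the solvability of the Riccati equation, which is taken from \cite[Lemma~3.1]{Zong}. Later, Wan and Li (\cite{WanLi}) considered Markovian switching graphs, and Hou \emph{et al.} (\cite{Hou}) designed fully distributed consensus protocols from a stochastic Riccati equation. We know of no proof of \cite[Theorem~1]{LiLi} other than the original one.

This paper gives a shorter proof that imports no Riccati theory. Under the assumptions of Section~II, which are implied by those of \cite{LiLi}, the contributions are the following.

(i) We prove part (I) without any Riccati equation. The observer gain comes from inverting a Gramian, and the sum of the unstable eigenvalues appears as a trace. One application of It\^o's formula, summed edge by edge, then controls the network. The resulting condition is less restrictive than that of \cite{LiLi}; on a star graph the constant $1/4$ becomes $1/2$.

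(ii) The same estimate applies to the gains of part (II). The solvability of the Riccati equation that defines them, for every parameter above the threshold, follows from our construction by a monotone iteration.

(iii) We correct two points in the statement of part (II). Its error bound lacks a square root and can fail for weak additive noises, and its Riccati equation may have no solution at the threshold itself. Our bound has the best possible constant. It implies the printed bound at every normalized noise level at which that bound holds in general (Remark~\ref{rem:correct}).

The ingredients are classical. The shifted Lyapunov equation and its trace identity belong to the low gain method of Zhou \emph{et al.} (\cite{Zhou}). Designing one gain for a whole network from one Lyapunov inequality is standard in the noise-free case (\cite{LiDuan}). The monotone iteration is of the kind used by Sinopoli \emph{et al.} (\cite{Sinopoli}), and the uniqueness argument is that of Krasnosel'skii (\cite{Kras}) for concave operators. From \cite{LiLi} we keep the form of the Lyapunov function and the plan of estimating the observer error before the tracking error.

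Section~II describes the model, and Section~III states the results. Section~IV works out an example, and Section~V concludes. The proofs are in the appendices.

\emph{Notation}: We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$ for a random vector $\xi$. The symbols $\Tr$ and $\otimes$ stand for trace and Kronecker product. Inequalities between symmetric matrices are in the sense of quadratic forms, and $\lambda_1(M)$ is the least eigenvalue of a symmetric matrix $M$.

\section{Problem Formulations}

The model is that of \cite{LiLi}. The leader, labeled $0$, and the followers $i=1,\ldots,N$ obey
\begin{align}
\dot x_0&=A_0x_0, & y_0&=C_0x_0,\label{leader}\\
\dot x_i&=A_ix_i+B_iu_i, & y_i&=C_ix_i,\label{follower}
\end{align}
with $x_0\in\R^n$, $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$ and $y_0,y_i\in\R^p$. Set $a_{ij}=1$ if follower $i$ receives information from agent $j\neq i$, and $a_{ij}=0$ otherwise. Let $\Lap$ be the Laplacian of the graph of the followers, and let $F=\diag(a_{10},\ldots,a_{N0})$.

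\subsection{Admissible observation and control strategies}

Follower $i$ estimates its own state by
\begin{equation}\label{local}
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i).
\end{equation}
With the convention $\hat x_{00}=x_0$, it estimates the leader's state by
\begin{equation}\label{observer}
\begin{aligned}
\dd\hat x_{i0}&=A_0\hat x_{i0}\,\dd t+G_{1i}\sum_{j=1}^Na_{ij}\,\dd m_{ij}+G_{2i}a_{i0}\,\dd m_{i0},\\
\dd m_{ij}&=C_0(\hat x_{j0}-\hat x_{i0})(\dd t+\sigma_{ij}\,\dd w_{2ij})+\Upsilon_{ij}\,\dd w_{1ij}.
\end{aligned}
\end{equation}
Here $w_{1ij}$ and $w_{2ij}$ are scalar standard Brownian motions for a filtration $\{\mathcal F_t\}$. The constants $\Upsilon_{ij}\in\R^p$ and $\sigma_{ij}\in\R$ are the additive and multiplicative noise intensities, taken to be zero when $a_{ij}=0$. The control is
\begin{equation}\label{control}
u_i=K_{1i}\hat x_i+K_{2i}\hat x_{i0}.
\end{equation}
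Admissible observation and control strategies are given by any choice of constant matrices $H_i$, $G_{1i}$, $G_{2i}$, $K_{1i}$, $K_{2i}$. Initial values are $\mathcal F_0$-measurable and square integrable.

\subsection{Assumptions}

\begin{assumption}\label{A1}
Each follower has a stabilizable pair $(A_i,B_i)$.
\end{assumption}

\begin{assumption}\label{A2}
Each follower has a detectable pair $(A_i,C_i)$.
\end{assumption}

\begin{assumption}\label{A3}
The leader has a detectable pair $(A_0,C_0)$.
\end{assumption}

\begin{assumption}\label{A4}
For each follower there are matrices $\Pi_i,\Gamma_i$ with
\begin{equation}\label{regulator}
\Pi_iA_0=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=C_0.
\end{equation}
\end{assumption}

\begin{assumption}\label{A5}
All the Brownian motions in \eqref{observer} are mutually independent.
\end{assumption}

\begin{assumption}\label{A6}
Every follower is reachable from the leader, and $a_{ij}=a_{ji}$ for $i,j\geqslant1$.
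\end{assumption}

These are the assumptions of \cite{LiLi}, except that $(A_0,C_0)$ is required there to be observable. By Assumption~\ref{A6}, the form $v\T(\Lap+F)v=\sum_{1\leqslant i<j}a_{ij}(v_i-v_j)^2+\sum_ia_{i0}v_i^2$ vanishes only at $v=0$. Hence
\[
0<\lambda_1(\Lap+F)\leqslant\lambda_1(\Lap+2F).
\]

\section{Main Results}

Let $\lambda^u$ be the sum of the positive real parts of the eigenvalues of $A_0$, counted with multiplicity, and let $\sigma^2=\max_{i,j}\sigma_{ij}^2$, where $j=0$ is included. The following lemma replaces the Riccati theory.

\begin{lemma}\label{lem:X}
Under Assumption~\ref{A3}, for every $\alpha>\lambda^u$ there is a matrix $X>0$ such that
\begin{equation}\label{X}
A_0X+XA_0\T<XC_0\T C_0X,\qquad C_0XC_0\T<2\alpha I_p.
\end{equation}
\end{lemma}

The next lemma is needed only to define the gains in part (II) of the theorem.

\begin{lemma}\label{lem:P}
Under Assumption~\ref{A3}, the equation
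\begin{equation}\label{riccati}
\mathcal R(P):=A_0P+PA_0\T-2\alpha PC_0\T(I_p+C_0PC_0\T)^{-1}C_0P+I_n=0
\end{equation}
has at most one solution $P>0$ for each $\alpha\geqslant0$, and exactly one if $\alpha>\lambda^u$.
\end{lemma}

Both lemmas are proved in Appendix~A.

\begin{definition}
The closed loop \eqref{leader}--\eqref{control} achieves \emph{mean square bounded output tracking} if $\limsup_{t\to\infty}\E\|y_i(t)-y_0(t)\|^2<\infty$ for all $i$ and all initial values. It achieves \emph{mean square output tracking} if all these limits are zero.
\end{definition}

Assumptions~\ref{A1}, \ref{A2} and \ref{A4} allow us to choose the local gains so that
\begin{equation}\label{gains}
A_i+B_iK_{1i}\ \text{ and }\ A_i-H_iC_i\ \text{ are Hurwitz},\qquad K_{2i}=\Gamma_i-K_{1i}\Pi_i.
\end{equation}
For such gains, take any $\rho_1,\rho_2>0$ with $\|e^{(A_i+B_iK_{1i})t}\|\leqslant\rho_1e^{-\rho_2t}$ for $t\geqslant0$, and put
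\[
c_i=\frac{\rho_1^2}{\rho_2^2}\,\|C_i\|^2\,\|B_iK_{2i}\|^2.
\]
All followers will use the same observer gains $G_{1i}=G_1$ and $G_{2i}=G_2$. Given these and a matrix $P>0$, the additive noise power is measured, as in \cite{LiLi}, by
\[
\varpi_1=\sum_{i,j=1}^N\Upsilon_{ij}\T G_1\T P^{-1}G_1\Upsilon_{ij}+\sum_{i=1}^N\Upsilon_{i0}\T G_2\T P^{-1}G_2\Upsilon_{i0}.
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{A1}--\ref{A6} hold, and write $\lambda=\lambda_1(\Lap+F)$ and $\mu=\lambda_1(\Lap+2F)$.

\textnormal{(I)} If $\sigma^2\lambda^u<\lambda/4$, or more generally if $\sigma^2\lambda^u<\mu/4$, then some admissible observation and control strategies achieve mean square bounded output tracking. In the absence of additive noises they achieve mean square output tracking.

\textnormal{(II)} Let $\alpha\geqslant\lambda^u$ and $\sigma^2\alpha<\lambda/4$. Let $P>0$ be the solution of \eqref{riccati}, whose existence is assumed if $\alpha=\lambda^u$. Take any local gains satisfying \eqref{gains}, and
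\begin{equation}\label{kl}
G_l=k_lPC_0\T(I_p+C_0PC_0\T)^{-1},\quad\text{where}\quad\lambda k_l(1-\sigma^2k_l)\geqslant\alpha,\quad l=1,2.
\end{equation}
Then, for all initial values,
\begin{equation}\label{bound}
\limsup_{t\to\infty}\E\|y_i(t)-y_0(t)\|^2\leqslant c_i\,\|P\|^2\varpi_1,\qquad i=1,\ldots,N.
\end{equation}
\end{theorem}

Appendix~B contains the proof.

\begin{remark}\label{rem:correct}
Part (I) contains \cite[Theorem~1(I)]{LiLi}. For $\sigma\neq0$, the condition on $k_l$ in \eqref{kl} says that $k_l$ lies between the two numbers $(\lambda\pm\sqrt{\lambda^2-4\alpha\lambda\sigma^2})/(2\lambda\sigma^2)$. So part (II) covers every choice of gains in \cite[Theorem~1(II)]{LiLi}. It departs from that statement at two points, where the statement is false as printed.

First, put $\beta=\|P\|^2\varpi_1$. Our bound is $c_i\beta$, whereas the printed bound is $6c_i\beta^2$. The square comes from a convolution estimate in \cite{LiLi} in which the bound on $\E\|\hat x_{i0}-x_0\|^2$ is inserted in place of its square root. If $\beta=0$ or $\beta\geqslant1/6$, then \eqref{bound} implies the printed bound. For every other value of $\beta$, Section~IV gives a counterexample to it.

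Second, \cite{LiLi} asserts that \eqref{riccati} is solvable also at $\alpha=\lambda^u$. This is true for Hurwitz $A_0$, where \eqref{riccati} becomes a Lyapunov equation. But for $A_0=0$, $C_0=1$ and $\alpha=0$, the equation reads $1=0$. Part (II) includes the endpoint whenever the gains are defined there.
\end{remark}

\begin{remark}
On a star graph, $\Lap=0$ and $F=I_N$, so part (I) requires only $\sigma^2\lambda^u<1/2$. This is the threshold stated in \cite[Theorem~4]{LiLi} for scalar agents without additive noises. Its gap from $1/4$ was pointed out in \cite[Remark~6]{LiLi}. Thus the constant $1/2$ is sufficient on star graphs in every dimension. We make no claim of necessity.
\end{remark}

\begin{remark}
Part (I) uses only Lemma~\ref{lem:X} and the estimate in Lemma~\ref{lem:est} of Appendix~A. Besides removing the imported solvability theorem, the proof saves work in two places. Summing over edges removes the diagonalization of $\Lap+F$ and the four families of selection matrices used in \cite{LiLi}. Following $x_i-\Pi_ix_0$ instead of $\hat x_i-\Pi_ix_0$ reduces the tracking estimate to one convolution.
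\end{remark}

\section{Numerical Example}

The example below is solved exactly. It justifies Remark~\ref{rem:correct} and is not used in the proof of Theorem~\ref{thm}.

\emph{Example} 4.1. Take one follower, with $a_{10}=1$, $A_0=A_1=0$ and $B_1=C_0=C_1=1$. Then $\lambda=1$, $\lambda^u=0$, $\Pi_1=1$ and $\Gamma_1=0$. For $\alpha=1$, equation \eqref{riccati} gives $P=1$. Choose $H_1=1$, $K_{11}=-r$, $K_{21}=r$ and $k_1=k_2=2g$, where
\[
r>0,\qquad 2g(1-2\sigma^2g)>1.
\]
The last inequality forces $\sigma^2<1/4$, so these choices are allowed both here and in \cite{LiLi}. We have $G_2=g$ and $\beta=g^2\Upsilon_{10}^2$. With $\rho_1=1$ and $\rho_2=r$ we get $c_1=1$.

Start from $\hat x_1(0)=x_1(0)$. The errors $\delta=\hat x_{10}-x_0$ and $z=y_1-y_0$ satisfy
\[
\dd\delta=-g\delta\,(\dd t+\sigma_{10}\,\dd w_{210})+g\Upsilon_{10}\,\dd w_{110},\qquad\dot z=r(\delta-z).
\]
Their second moments therefore solve the stable triangular system
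\begin{align*}
\tfrac{\dd}{\dd t}\E[\delta^2]&=-(2g-\sigma^2g^2)\E[\delta^2]+\beta,\\
\tfrac{\dd}{\dd t}\E[z\delta]&=r\E[\delta^2]-(r+g)\E[z\delta],\\
\tfrac{\dd}{\dd t}\E[z^2]&=2r\E[z\delta]-2r\E[z^2],
\end{align*}
and so
\begin{equation}\label{exact}
\lim_{t\to\infty}\E[z^2]=\frac{r}{r+g}\cdot\frac{\beta}{2g-\sigma^2g^2}.
\end{equation}
For $g=1$, $\sigma^2=1/5$, $r=9$ and $\Upsilon_{10}=0.1$, the limit is $0.005$. The bound \eqref{bound} is $0.01$, while $6c_1\beta^2=0.0006$.

Now fix any $\beta>0$. Take $g$ slightly above $1/2$, then $\sigma^2>0$ small and $r$ large, and set $\Upsilon_{10}=\sqrt\beta/g$. The limit \eqref{exact} comes arbitrarily close to $\beta$. Hence the right side of \eqref{bound} cannot be multiplied by any universal constant below $1$. Also, for each $\beta\in(0,1/6)$, some choice of parameters violates the bound $6c_1\beta^2$.

\section{Conclusion}

Under Assumptions~\ref{A1}--\ref{A6}, the tracking condition of Li and Li follows from the trace of a linear Lyapunov equation and one It\^o estimate. The same argument allows $\Lap+2F$ in place of $\Lap+F$, and it gives a corrected error bound for their Riccati gains. The proof pairs the two directions of each edge, so directed follower graphs would need a further argument.

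\appendices

\section{Lemmas and Their Proofs}

\emph{Proof of Lemma~\ref{lem:X}:}
The inequalities \eqref{X} are preserved by a change of basis $(A_0,C_0,X)\mapsto(UA_0U^{-1},C_0U^{-1},UXU\T)$. So we may assume that $A_0=\diag(A_u,A_s)$ and $C_0=[\,C_u\ \ C_s\,]$, where $A_s$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real parts. An empty block is simply omitted. Then $\Tr A_u=\lambda^u$, and $(A_u,C_u)$ is observable by Assumption~\ref{A3} and the Hautus test.

Fix $\eta>0$ with $\Tr(A_u+\eta I)<\alpha$. Since $-(A_u+\eta I)$ and $A_s$ are Hurwitz and $(A_u,C_u)$ is observable, the Lyapunov equations
\[
(A_u+\eta I)\T Q_u+Q_u(A_u+\eta I)=C_u\T C_u,\qquad A_s\T Q_s+Q_sA_s=-I
\]
have solutions $Q_u,Q_s>0$. Multiply the first by $Q_u^{-1}$ and take the trace:
\[
\Tr(C_uQ_u^{-1}C_u\T)=2\Tr(A_u+\eta I)<2\alpha.
\]
Let $Q=\diag(Q_u,rQ_s)$. For large $r$ we still have $\Tr(C_0Q^{-1}C_0\T)<2\alpha$, and, by the Schur complement,
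\[
C_0\T C_0-A_0\T Q-QA_0=\begin{bmatrix}2\eta Q_u&C_u\T C_s\\ C_s\T C_u&C_s\T C_s+rI\end{bmatrix}>0.
\]
The eigenvalues of a positive semidefinite matrix are at most its trace, so $X=Q^{-1}$ satisfies \eqref{X}. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:P}:}
Put $A_\alpha=A_0-\alpha I_n$. For $P>0$, the matrix inversion lemma gives
\[
\mathcal R(P)=A_\alpha P+PA_\alpha\T+\Phi(P),\qquad\Phi(P)=I_n+2\alpha(P^{-1}+C_0\T C_0)^{-1}.
\]
The matrix $A_\alpha$ is Hurwitz if $\alpha>\lambda^u$. By Lyapunov's theorem it is also Hurwitz whenever \eqref{riccati} has a solution $P>0$. In either case, the positive definite solutions are exactly the fixed points of
\[
\mathcal T(P)=\int_0^\infty e^{A_\alpha t}\Phi(P)e^{A_\alpha\T t}\dd t=P+\int_0^\infty e^{A_\alpha t}\mathcal R(P)e^{A_\alpha\T t}\dd t.
\]
The map $\Phi$ is continuous and order preserving. For $s>1$ it satisfies $\Phi(sP)=I_n+2\alpha s(P^{-1}+sC_0\T C_0)^{-1}<s\Phi(P)$. The map $\mathcal T$ inherits these three properties.

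\emph{Existence.} Let $\alpha>\lambda^u$ and take $X$ from Lemma~\ref{lem:X}. For large $s$, \eqref{X} gives $I_p+sC_0XC_0\T\leqslant2\alpha sI_p$, and then
\[
\mathcal R(sX)\leqslant s\,(A_0X+XA_0\T-XC_0\T C_0X)+I_n\leqslant0.
\]
Thus $\mathcal T(sX)\leqslant sX$, and the iterates $\mathcal T^m(sX)$ decrease. They stay above $\int_0^\infty e^{A_\alpha t}e^{A_\alpha\T t}\dd t>0$, so they converge to a positive definite fixed point.

\emph{Uniqueness.} Let $P,P'>0$ be fixed points, and let $s$ be the least number with $P'\leqslant sP$. If $s>1$, then $P'=\mathcal T(P')\leqslant\mathcal T(sP)<sP$, contradicting minimality. So $P'\leqslant P$, and by symmetry $P'=P$. \hfill$\square$

\medskip
Both parts of the theorem are special cases of the following estimate.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{A4}--\ref{A6} and \eqref{gains} hold. Suppose that matrices $P,S>0$ and real numbers $\gamma>0$, $\alpha$, $k_1$, $k_2$ satisfy
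\begin{gather}
C_0PC_0\T\leqslant S,\qquad A_0P+PA_0\T-2\alpha PC_0\T S^{-1}C_0P\leqslant-\gamma P,\label{condP}\\
M:=k_1(1-\sigma^2k_1)\Lap+k_2\bigl(1-\tfrac12\sigma^2k_2\bigr)F\geqslant\alpha I_N.\label{condM}
\end{gather}
Then the gains $G_l=k_lPC_0\T S^{-1}$, $l=1,2$, give
\[
\limsup_{t\to\infty}\E\|y_i(t)-y_0(t)\|^2\leqslant c_i\|P\|\varpi_1/\gamma,\qquad i=1,\ldots,N.
\]
\end{lemma}

\emph{Proof:}
Put $G=PC_0\T S^{-1}$, $\kappa_0=k_2$, and $\kappa_j=k_1$ for $j\geqslant1$. The observer errors $\delta_i=\hat x_{i0}-x_0$ satisfy $\delta_0=0$ and, for $i\geqslant1$,
\[
\dd\delta_i=A_0\delta_i\,\dd t+\sum_{j=0}^Na_{ij}\kappa_jG\bigl[C_0(\delta_j-\delta_i)(\dd t+\sigma_{ij}\,\dd w_{2ij})+\Upsilon_{ij}\,\dd w_{1ij}\bigr].
\]
Let $V=\sum_{i=1}^N\delta_i\T P^{-1}\delta_i$ and $\zeta_i=S^{-1/2}C_0\delta_i$. Note that $P^{-1}G=C_0\T S^{-1}$ and $G\T P^{-1}G=S^{-1}C_0PC_0\T S^{-1}\leqslant S^{-1}$. By It\^o's formula and Assumption~\ref{A5}, the drift $D$ of $V$ therefore satisfies
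\[
D\leqslant\varpi_1+2\sum_{i=1}^N\delta_i\T P^{-1}A_0\delta_i-\sum_{i=1}^N\sum_{j=0}^Na_{ij}\bigl[2\kappa_j\zeta_i\T(\zeta_i-\zeta_j)-\sigma^2\kappa_j^2\|\zeta_i-\zeta_j\|^2\bigr].
\]
In the double sum, the two directions of an edge between followers $i$ and $j$ together contribute $2k_1(1-\sigma^2k_1)\|\zeta_i-\zeta_j\|^2$. An edge from the leader to $i$ contributes $2k_2(1-\frac12\sigma^2k_2)\|\zeta_i\|^2$. With $\zeta=(\zeta_1\T,\ldots,\zeta_N\T)\T$, the double sum thus equals $2\zeta\T(M\otimes I_p)\zeta$, which is at least $2\alpha\|\zeta\|^2$ by \eqref{condM}. Hence, by \eqref{condP},
\[
D\leqslant\varpi_1+\sum_{i=1}^N\delta_i\T P^{-1}\bigl(A_0P+PA_0\T-2\alpha PC_0\T S^{-1}C_0P\bigr)P^{-1}\delta_i\leqslant\varpi_1-\gamma V.
\]
The errors solve a linear stochastic differential equation with square integrable initial value, so $\E\sup_{s\leqslant t}V(s)<\infty$ for every $t$ (\cite[Chapter~2]{Mao}). The local martingale part of $V$ is therefore a martingale, and $\frac{\dd}{\dd t}\E V\leqslant\varpi_1-\gamma\E V$. Since $\|\delta_i\|^2\leqslant\|P\|V$, we obtain
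\begin{equation}\label{delta}
\limsup_{t\to\infty}\E\|\delta_i(t)\|^2\leqslant\|P\|\varpi_1/\gamma.
\end{equation}

Next put $e_i=x_i-\hat x_i$ and $z_i=x_i-\Pi_ix_0$. Then $\dot e_i=(A_i-H_iC_i)e_i$, so $\|e_i(t)\|_{L^2}\to0$. By \eqref{control}, \eqref{regulator} and \eqref{gains},
\[
y_i-y_0=C_iz_i,\qquad\dot z_i=(A_i+B_iK_{1i})z_i+f_i,\qquad f_i=B_iK_{2i}\delta_i-B_iK_{1i}e_i.
\]
Variation of constants and Minkowski's inequality give
\[
\|z_i(t)\|_{L^2}\leqslant\rho_1e^{-\rho_2t}\|z_i(0)\|_{L^2}+\rho_1\int_0^te^{-\rho_2(t-s)}\|f_i(s)\|_{L^2}\,\dd s.
\]
Hence $\limsup\|z_i\|_{L^2}\leqslant(\rho_1/\rho_2)\|B_iK_{2i}\|\limsup\|\delta_i\|_{L^2}$. Multiply by $\|C_i\|$, square, and apply \eqref{delta}. \hfill$\square$

\section{Proof of the Theorem}

\emph{Proof of Theorem~\ref{thm}:}
(I) Choose local gains as in \eqref{gains}, and choose $\alpha>\lambda^u$ with $\sigma^2\alpha\leqslant\mu/4$. With $X$ from Lemma~\ref{lem:X}, set
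\[
P=X,\qquad S=2\alpha I_p,\qquad k_1=2\alpha/\mu,\qquad k_2=2k_1,
\]
so that $G_1=XC_0\T/\mu$ and $G_2=2G_1$. The inequalities \eqref{X} are strict, so \eqref{condP} holds for some $\gamma>0$. Since $\sigma^2k_1\leqslant1/2$,
\[
M=k_1(1-\sigma^2k_1)(\Lap+2F)\geqslant\tfrac12k_1\mu I_N=\alpha I_N.
\]
Lemma~\ref{lem:est} now gives a finite bound on the tracking error, and this bound is zero if all $\Upsilon_{ij}$ vanish.

(II) Set $S=I_p+C_0PC_0\T$ and $\gamma=1/\|P\|$. Then \eqref{condP} follows from \eqref{riccati}, because $-I_n\leqslant-\gamma P$. By \eqref{kl}, the coefficients of both $\Lap$ and $F$ in $M$ are at least $\alpha/\lambda$, so $M\geqslant(\alpha/\lambda)(\Lap+F)\geqslant\alpha I_N$. Lemma~\ref{lem:est} gives \eqref{bound}. \hfill$\square$

\end{document}
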